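# A short proof of a sharp NMF result

Claude

*Autonomous unpublished manuscript*

## Abstract

When does a symmetric non-negative matrix $\Omega$ of rank $K$, with $m$ negative eigenvalues, factor as $ZPZ'$ with non-negative $Z\in\mathbb{R}^{n,K}$ and $P\in\mathbb{R}^{K,K}$? Jin (2022) showed that it does if $m\le K/2$ and the rows of a factor of $\Omega$ lie in a certain circular double cone. We prove this theorem, with the same hypotheses and conclusion, in three short paragraphs and without lemmas. We choose $P$ first, take the rotation from the spectral theorem, and apply the Cauchy–Schwarz inequality once. The same argument covers $m>K/2$, which Jin treated separately, and gives an explicit and improved constant there. We also show that the cone cannot be widened for any $K\ge3$.

## 1 Introduction

Fix integers $n\ge K\ge 2$ and $0\le m\le K-1$. Let $\Omega\in\mathbb{R}^{n,n}$ be symmetric, irreducible and entry-wise non-negative, with rank $K$ and exactly $m$ negative eigenvalues. The *Non-negative Matrix Factorization (NMF)* problem of Jin [2] is to

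$$\text{find entry-wise non-negative } Z\in\mathbb{R}^{n,K} \text{ and } P\in\mathbb{R}^{K,K} \text{ with } \Omega=ZPZ'. \tag{1.1}$$

**Definition 1.1** *Problem (1.1) is solvable for $\Omega$ if such a pair exists. The words non-negative and positive always refer to entries. Irreducibility of $\Omega$ means that the graph joining $i$ and $j$ whenever $\Omega(i,j)>0$ is connected.*

For $m=0$, So and Xu [8] obtained a sufficient condition by moving a circular cone into the first orthant with a reflection. Kokol Bukovšek and Šmigoc [6, Theorem 3.1] allowed negative eigenvalues, and showed that (1.1) becomes solvable once the Perron eigenvalue is increased enough. Jin [2, Theorem 2.1] extended the cone condition to all $m\le K/2$ with no loss in the constant. That theorem is our subject. A degree-normalized condition appears in the later work [5, Theorem 1.1], and a link between (1.1) and the symmetric non-negative inverse eigenvalue problem is discussed in [4, Section 3].

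Section 1.1 recalls the network model behind the problem, Section 1.2 reviews the existing proof, and Section 1.3 describes ours.

### 1.1 Rank-$K$ network models and the DCMM model

In a rank-$K$ network model, nodes $i\neq j$ are joined with probability $\Omega(i,j)$. The Degree-Corrected Mixed-Membership (DCMM) model (see [3]) is the special case

$$\Omega(i,j)=\theta_i\theta_j\,\pi_i'P\pi_j. \tag{1.2}$$

Here $\theta_i>0$ is a degree parameter, $\pi_i\in\mathbb{R}^K$ is a non-negative membership vector whose entries sum to 1, and $P$ is symmetric and non-negative. Taking $\theta_i\pi_i'$ as row $i$ of $Z$ shows that writing $\Omega$ in the form (1.2) amounts to solving (1.1).

### 1.2 Where is the work in the existing proof?

Write $\Omega=YJY'$, where $J$ is diagonal with entries $\pm1$. The goal is an orthogonal $Q$ for which $YQ'$ and $QJQ'$ are both non-negative. The only proof of the full theorem that we know of is in Section A of the supplement to [2]. It has four parts.

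- **(a)** The last $m$ columns of $Q$ are prescribed and completed to a basis. The vector of ones is expanded in this basis, and the added columns are corrected by a second rotation (Lemma A.3 there).
- **(b)** A block calculation shows that the resulting $QJQ'$ is non-negative.
- **(c)** An argument by contradiction places a one-sided cone in the first orthant (Lemma A.2). With (a) and (b), this gives a one-sided version of the theorem (Lemma A.1).
- **(d)** The theorem is reduced to that version. Rows of $Y$ are negated to form an auxiliary matrix, Lemma A.1 is applied to it, mixed signs are excluded, and the lemma is applied again.

### 1.3 Results and contributions

Our main contribution is the proof in Section A, which makes two simplifications.

First, we start from $P$ instead of $Q$. A permutation matrix that swaps $m$ pairs of coordinates is non-negative, fixes the vector of ones, and has the eigenvalues of $J$. The spectral theorem then supplies $Q$, and we never need to know any of its entries. This replaces (a) and (b).

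Second, we aim at (1.2) instead of (1.1), dividing each rotated row by the *signed* sum of its entries. The quotient $\pi$ is the same for both halves of the cone, and the hypothesis becomes $\sqrt{K-1}\,\|\pi\|\le1$. Non-negativity is then the single line

$$1-\pi(k)=\sum_{\ell\ne k}\pi(\ell)\le\sqrt{K-1}\,\|\pi\|\le 1.$$

This replaces (c). It also removes the one-sided theorem, the auxiliary matrix and the cases in (d), because the signs can be read from (1.2).

Several ingredients are not ours. Aligning the axis of the cone with the vector of ones and then using Cauchy–Schwarz is the idea of [8], and is also used in [2]. The permutation matrix we start from is the one that Jin's calculation ends with, and the use of irreducibility to fix signs is his. Applying Cauchy–Schwarz to all coordinates but one is a familiar way to prove the Laguerre–Samuelson inequality [7].

We add two by-products, neither of which is needed for the main proof. Theorem 2.2 treats all $m$ by the same argument and strengthens [2, Theorem 2.5]. Theorem 2.3 proves sharpness for every $K\ge3$, which [2] asserts but illustrates only in the plane.

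**Notations.** We write $(x,y)$ for the inner product, $\|x\|$ for the Euclidean norm, $x(k)$ for entry $k$ of $x$, and $A'$ for the transpose of $A$. The vector $\mathbf 1_s$ consists of $s$ ones, $e_0=K^{-1/2}\mathbf 1_K$, and $e_1=(1,0,\dots,0)'\in\mathbb{R}^K$.

## 2 Main results on NMF

Let $J=\mathrm{diag}(1,\dots,1,-1,\dots,-1)\in\mathbb{R}^{K,K}$, with $m$ entries equal to $-1$. Take any factorization

$$\Omega=YJY',\qquad Y=[y_1,\dots,y_n]'\in\mathbb{R}^{n,K}. \tag{2.3}$$

One exists by the spectral theorem. The matrix $Y$ has rank $K$, and no $y_i$ is zero because $\Omega$ is irreducible. Let $\mathcal S_{K,m}$ be the set of unit vectors in $\mathbb{R}^K$ whose last $m$ entries vanish. These are exactly the unit vectors fixed by $J$. The next theorem is proved in Section A.

**Theorem 2.1** (Jin [2]) *Let $n\ge K\ge2$ and $0\le m\le K/2$. Let $\Omega$ be as in (1.1) and $Y$ as in (2.3). Assume that some $y_0\in\mathcal S_{K,m}$ satisfies*

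$$|(y_0,y_i)|/\|y_i\|\ge\sqrt{1-1/K},\qquad 1\le i\le n. \tag{2.4}$$

*Then there is an orthogonal $Q\in\mathbb{R}^{K,K}$ for which $Z=YQ'$ and $P=QJQ'$ are non-negative. In particular, $\Omega=ZPZ'$ solves (1.1).*

**Remark 1.** There is no freedom in the choice of $P$, beyond relabeling. The matrix $QJQ'$ is orthogonal. If it is also non-negative, its columns have disjoint supports, so it is a permutation matrix. Being symmetric with trace $K-2m$, it swaps exactly $m$ pairs. This is why we begin with $P$.

**Remark 2.** The matrix $Q$ can be written in closed form. Also, irreducibility can be weakened to the absence of zero rows. See Section D for both facts.

### 2.1 The case of general $m$

Let $\lambda_1\ge\dots\ge\lambda_K$ be the nonzero eigenvalues of $\Omega$, with orthonormal eigenvectors $\xi_1,\dots,\xi_K$. The largest eigenvalue of a symmetric irreducible non-negative matrix has a positive eigenvector (Perron–Frobenius [1]), so we take $\xi_1$ positive. As in [2], put $r_i(k)=\xi_{k+1}(i)/\xi_1(i)$ for $1\le k\le K-1$. Define

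$$d_m=\lceil m/(K-m)\rceil .$$

Changing the choice of $P$ in Section A gives the following theorem, proved in Section B.

**Theorem 2.2** *Let $n\ge K\ge2$ and $0\le m\le K-1$. Problem (1.1) is solvable if*

$$\sum_{k=1}^{K-m-1}\lambda_{k+1}r_i^2(k)+d_m\sum_{k=K-m}^{K-1}|\lambda_{k+1}|\,r_i^2(k)\le\frac{\lambda_1}{K-1},\qquad 1\le i\le n. \tag{2.5}$$

For $m\le K/2$, either $d_m=1$ or the second sum is empty, and we recover [2, Theorem 2.4].

**Remark 3.** For $m>K/2$, the condition of [2, Theorem 2.5], in the form (D.15) used in its proof, is (2.5) with *both* sums weighted by

$$a_m=1+K\inf_W\max_{k,\ell}\,(2WW'-I_K)(k,\ell).$$

Here $W\in\mathbb{R}^{K,m}$ has orthonormal columns orthogonal to $e_0$. The trace of $2WW'-I_K$ is $2m-K$, so $a_m\ge 2m-K+1$. With $p=K-m$,

$$(2m-K+1)-m/p=(p-1)(m-p)/p\ge0 .$$

Hence $a_m\ge 2m-K+1\ge d_m\ge 1$, and Theorem 2.2 contains that result. The gain can be large: for $m=2K/3$ we have $d_m=2$, whereas $a_m\ge K/3+1$.

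### 2.2 Sharpness of the constant

For $K=2$, problem (1.1) is always solvable ([6, Corollary 2.1], [2, Theorem 2.2]). For $K\ge3$, the constant in (2.4) cannot be lowered, even if we accept factorizations that do not come from an orthogonal $Q$. This is proved in Section C.

**Theorem 2.3** *Let $K\ge3$, $0\le m\le K-1$ and $c<\sqrt{1-1/K}$. There exist $n$ and a rank-$K$ matrix $Y\in\mathbb{R}^{n,K}$ such that $\Omega=YJY'$ is positive and $(e_1,y_i)/\|y_i\|\ge c$ for all $i$, but (1.1) is not solvable for $\Omega$.*

## 3 How to read off the DCMM parameters

Since the proof goes through (1.2), it gives the network parameters directly. In the setting of Theorem 2.1, with $(P,Q)$ as in (A.1) below, the model (1.2) holds with

$$\theta_i=\sqrt K\,|(y_0,y_i)|,\qquad \pi_i=\frac{Qy_i}{\sqrt K\,(y_0,y_i)} .$$

In the setting of Theorem 2.2, the degree parameters are $\theta_i=\sqrt{K\lambda_1}\,\xi_1(i)$. These formulas give one valid representation. It need not meet the usual identifiability conventions, which ask for a unit diagonal in $P$ and a pure node in each community.

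## 4 Discussion

The argument uses only that $P$ is symmetric and non-negative, has unit row sums, and has the required eigenvalues. Any such matrix with $K-m$ positive and $m$ negative eigenvalues therefore gives a sufficient condition for (1.1). For $m\le K/2$, a permutation matrix attains the best constant, by Theorem 2.3. For $m>K/2$ we use a disjoint union of complete graphs, and we do not claim that $d_m$ is optimal.

# Supplement

## A Proof of Theorem 2.1

Since $2m\le K$, there is a $K\times K$ permutation matrix $P$ that swaps $m$ disjoint pairs of coordinates and fixes the rest. It is symmetric and has the same eigenvalues as $J$: each pair contributes $1$ and $-1$, and each fixed coordinate contributes $1$. Also, $Jy_0=y_0$ and $Pe_0=e_0$. Extend $y_0$ to an orthonormal eigenbasis of $J$, and $e_0$ to one of $P$, with the eigenvalues in the same order. The orthogonal matrix $Q$ taking the first basis to the second satisfies

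$$QJQ'=P,\qquad Qy_0=e_0. \tag{A.1}$$

The entries of $Qy_i$ sum to $\theta_i:=\sqrt K\,(e_0,Qy_i)=\sqrt K\,(y_0,y_i)$, and (2.4) says that $|\theta_i|\ge\sqrt{K-1}\,\|y_i\|>0$. The vector $\pi_i=Qy_i/\theta_i$ is therefore non-negative, because Cauchy–Schwarz gives, for every $k$,

$$1-\pi_i(k)=\sum_{\ell\ne k}\pi_i(\ell)\le\sqrt{K-1}\,\|\pi_i\|\le1. \tag{A.2}$$

Finally, $\Omega(i,j)=y_i'Jy_j=\theta_i\theta_j\,\pi_i'P\pi_j$, so $\theta_i$ and $\theta_j$ have the same sign whenever $\Omega(i,j)>0$. By irreducibility, all $\theta_i$ have the same sign. Replace $Q$ by $-Q$ if that sign is negative. Then $QJQ'=P$ is non-negative, and so is $YQ'$, whose rows are $|\theta_i|\pi_i'$. $\square$

## B Proof of Theorem 2.2

Split the $K$ coordinates into $K-m$ non-empty groups, each of size at most $\lceil K/(K-m)\rceil=d_m+1$. Let $P$ be block diagonal, with block $1$ for a singleton and block $(\mathbf 1_s\mathbf 1_s'-I_s)/(s-1)$ for a group of size $s\ge2$. Then $P$ is symmetric and non-negative, and $Pe_0=e_0$. Each block has the eigenvalue $1$ once, and its other eigenvalues equal $-1/(s-1)$. So the eigenvalues of $P$ are

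$$\mu_1=\dots=\mu_{K-m}=1,\qquad \mu_k\le-1/d_m\quad\text{for } k>K-m.$$

Let $M=\mathrm{diag}(\mu_1,\dots,\mu_K)$, and define $Y$ by $y_i(k)=\sqrt{\lambda_k/\mu_k}\,\xi_k(i)$. Then $\Omega=YMY'$ and $Me_1=e_1$. By (2.5),

$$\sum_{k=2}^K y_i^2(k)\le \frac{y_i^2(1)}{K-1},$$

which is (2.4) with $y_0=e_1$. The argument of Section A now applies with this $P$ and with $M$ in place of $J$. It gives an orthogonal $Q$ such that $QMQ'=P$ and $YQ'$ is non-negative. $\square$

## C Proof of Theorem 2.3

Since $K\ge3$ and $c<\sqrt{1-1/K}$, we can choose $(K-1)^{-1/2}<\rho<\tau<1$ with $(1+\tau^2)^{-1/2}\ge c$. Take a polytope in $\mathbb{R}^{K-1}$ that lies between the balls of radii $\rho$ and $\tau$ centered at the origin. Let $x_1,\dots,x_n$ be its vertices and put $y_i=(1,x_i')'$. Then $Y$ has rank $K$, $(e_1,y_i)/\|y_i\|\ge c$, and $\Omega(i,j)\ge1-\tau^2>0$.

Suppose that $\Omega=ZPZ'$ solves (1.1). Since $\Omega$ has rank $K$, the matrices $\Omega$, $Y$ and $Z$ have the same column space. Hence $Z=YB$ for some $B=[b_1,\dots,b_K]$, and $J=BPB'$ because $Y$ has full column rank.

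Write $b_k=(t_k,u_k')'$. Non-negativity of $Z$ means that $t_k+(u_k,x)\ge0$ at every vertex $x$, and so on the ball of radius $\rho$. Thus $t_k\ge\rho\|u_k\|$, which gives $\|b_k\|\le t_k\sqrt{1+\rho^{-2}}$. As $P$ is non-negative and $J$ is orthogonal,

$$K=\mathrm{trace}(JBPB')=\sum_{k,\ell}P(k,\ell)\,b_\ell'Jb_k\le(1+\rho^{-2})\sum_{k,\ell}P(k,\ell)\,t_kt_\ell .$$

The last sum is $(BPB')(1,1)=J(1,1)=1$. So $K\le1+\rho^{-2}$, contrary to the choice of $\rho$. $\square$

## D Comments on a formula for $Q$, and on irreducibility

**A formula for $Q$.** Let $P$ swap coordinates $k$ and $K+1-k$ for $1\le k\le m$. Let $U$ be $P+J$ with its columns scaled to unit length. On each swapped pair,

$$J=\begin{bmatrix}1&0\\0&-1\end{bmatrix},\qquad P=\begin{bmatrix}0&1\\1&0\end{bmatrix},\qquad U=\frac1{\sqrt2}\begin{bmatrix}1&1\\1&-1\end{bmatrix},$$

and on the other coordinates all three are the identity. So $U$ is orthogonal and $UJU'=P$. It follows that $P$ fixes $w=Uy_0-e_0$. If $w=0$, then $Q=U$ satisfies (A.1). Otherwise, the reflection in $w^\perp$ commutes with $P$ and takes $Uy_0$ to $e_0$, so (A.1) holds with

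$$Q=\big(I_K-2ww'/\|w\|^2\big)\,U .$$

For $m=0$ this is the reflection of So and Xu [8, Lemma 2.3].

**Dropping irreducibility.** Suppose $\Omega$ has no zero row but may be reducible, and keep the other hypotheses of Theorem 2.1. The first two paragraphs of Section A still apply. Let $Z=YQ'$ and let $\sigma$ be the permutation given by $P$, so that

$$\Omega(i,j)=\sum_k Z(i,k)\,Z(j,\sigma(k)).$$

By (A.2), every term is a non-negative multiple of $\theta_i\theta_j$. The sum is non-negative, so every term is non-negative. This holds for all $i$ and $j$, and $Z$ has no zero column because its rank is $K$. Hence columns $k$ and $\sigma(k)$ of $Z$ are both non-negative or both non-positive. For each set $\{k,\sigma(k)\}$ of the second kind, negate the corresponding rows of $Q$. This makes $Z$ non-negative and leaves $QJQ'=P$ unchanged.
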